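\documentclass[journal, onecolumn, 12pt, letterpaper]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Higher-Order Optimal Private Estimation\\ via $t$-Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In discrete distribution estimation under local differential privacy, the subset selection (SS) mechanism can be replaced by any block design with the same block size. The replacement saves communication and changes neither the leading term of the minimax risk nor the risk of the canonical unbiased estimator. We ask what it loses when the server may use any estimator, and we answer this question for the mean squared loss. The minimax risk of every block design mechanism with $n$ clients has a complete expansion in powers of $n^{-1/2}$. If the design is a $t$-design but not a $(t+1)$-design, its minimax risk is $1+(c+o(1))n^{-(t-1)/2}$ times that of SS, for an explicit constant $c>0$. When the optimal block size is unique, it follows that a mechanism matches the first $j$ terms of the risk of SS if and only if it comes from a weighted $(j+1)$-design. We also prove a sharp inequality between the second term and the number of outputs. Symmetric designs, which minimize communication, have the worst second term of all exactly optimal mechanisms. At high privacy, the Hadamard conjecture is equivalent to attaining the best second term with $2v-2$ outputs for every input size $v$ divisible by four.
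\end{abstract}

\section{Introduction}

Under local differential privacy (LDP), each client randomizes its data before sending it to a server. A basic task in this model is to estimate a distribution on $v$ symbols from the reports of $n$ clients. The best worst-case mean squared error is asymptotic to a constant divided by $n$. Ye and Barg determined the constant and showed that subset selection (SS) attains it \cite{YB18,YB19}. Mechanisms attaining this constant are called exactly optimal.

An SS report can be any $k$-subset of the alphabet, so SS typically has exponentially many outputs. Park, Nam, and Lee \cite{PNL} showed that it is enough to use the blocks of a block design, which may number as few as $v$. Their key notion is \emph{marginal equivalence}: each coordinate of the canonical unbiased estimator has the same law for all block designs with the same $v$ and $k$. Every such design therefore inherits the optimality of SS, both asymptotically and, among unbiased schemes, for each $n$.

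Marginal equivalence concerns one estimator, and the underlying statistical experiments are different. This suggests a question. \emph{If the server makes the best use of the reports, how much is lost by replacing SS with a marginally equivalent design, and which property of the design determines the loss?}

We show that the rate of the loss is determined by the \emph{strength} of the design, that is, the largest $t$ for which it is a $t$-design. Writing $R_n$ for the minimax risk over all estimators, we prove that
\begin{equation}\label{eq:intro}
\frac{R_n(\text{design of strength }t)}{R_n(\text{SS})}=1+\frac{c+o(1)}{n^{(t-1)/2}}.
\end{equation}
The constant $c$ is positive and explicit. For $t\ge3$, it is a multiple of the variance of the number of blocks containing a random $(t+1)$-set. Thus the correspondence between exact optimality and $2$-designs is the first level of a hierarchy. Matching two terms of the risk of SS requires a $3$-design, matching three requires a $4$-design, and so on. These conditions are also sufficient.

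The hierarchy has consequences for communication. With $k/v$ fixed, the second-order reduction in risk is about $\sqrt v$ times larger for SS than for a symmetric design. We bound the reduction available with $b$ outputs and characterize the designs that meet the bound. We also show that, for fixed $j$, matching the first $j$ terms takes $\Theta(j\log v)$ bits.

Section~\ref{sec:problem} gives the model and reviews earlier work. Section~\ref{sec:main} presents the results. Section~\ref{sec:disc} discusses the Hadamard conjecture and the scope of the results, and Section~\ref{sec:concl} concludes. The asymptotic analysis is in Appendix~\ref{app:proofs}.

\section{Problem Formulation}\label{sec:problem}

\subsection{System model}

The clients hold i.i.d.\ samples $X_1,\dots,X_n$ from an unknown distribution $P$ on $[v]=\{1,\dots,v\}$. Client $i$ independently draws $Y_i\sim Q(\cdot|X_i)$ from a finite output set and sends it to the server. The \textbf{mechanism} $Q$ is $\epsilon$-LDP if $Q(y|x)\le e^\epsilon Q(y|x')$ for all $x,x',y$. Its \textbf{minimax risk} is
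\begin{equation}
R_n(Q):=\inf_{\hat P}\sup_P\E\,|\hat P(Y_1,\dots,Y_n)-P|^2,
\end{equation}
where the infimum is over all $\mathbb R^v$-valued estimators. We use $|\cdot|$ for the Euclidean norm of a vector, matrix, or tensor. Throughout, $v$, $\epsilon>0$, and $Q$ are fixed as $n\to\infty$.

Relabeling outputs, deleting impossible outputs, and merging outputs with proportional likelihood vectors do not change $R_n(Q)$. We identify mechanisms related by these operations. The \textbf{communication cost} $b$ is the number of outputs left after all deletions and merges.

For $1\le k\le v-1$, let
\begin{equation}
M_k:=\frac{(v-1)^2(ke^\epsilon+v-k)^2}{vk(v-k)(e^\epsilon-1)^2},
\end{equation}
and let $K^*_{v,\epsilon}$ be the set of $k$ minimizing $M_k$. The optimal leading term of the risk is $\min_kM_k/n$ \cite{YB19}. By the description of $K^*_{v,\epsilon}$ in \cite{PNL}, its elements are at most $v/2$, and it is a singleton for all but finitely many $\epsilon$. For $k=1$, the only block design mechanism is SS itself. We therefore fix $2\le k\le v/2$, write $M=M_k$, and let $Q_*$ be SS with subset size $k$.

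\begin{definition}\label{def:order}
Suppose that $K^*_{v,\epsilon}=\{k\}$, and let $j\ge1$. An $\epsilon$-LDP mechanism $Q$ is \textbf{$j$-th order optimal} if
\begin{equation}
R_n(Q)\le\bigl(1+o(n^{-(j-1)/2})\bigr)R_n(Q_*).
\end{equation}
\end{definition}

First-order optimality is exact optimality. The proof of Theorem~\ref{thm:char} justifies the benchmark: no fixed mechanism does better than $Q_*$ for large $n$.

\subsection{Related works}

The closest work is \cite{PNL}, which proves that every block design with block size $k$ has an unbiased estimator with risk exactly
\begin{equation}\label{eq:canon}
\frac1n\bigl(M-|P-\one/v|^2\bigr).
\end{equation}
Chai and Nayak \cite{CN} obtained spectral conditions for optimality with unbiased linear estimators. Gentle \cite{Gentle} used them to show that design structure is necessary, and Paterson and Stinson \cite{PS} give a combinatorial account of the subject. Pan \cite{Pan} showed that unequal weights on the subsets allow optimality with at most $\binom v2+1$ outputs. These results concern the leading term or unbiased estimation, and they do not distinguish designs with the same $(v,k)$. The framework of \cite{NPL} reduces symmetric private decision problems to invariant mechanisms. Our question is how much is lost by giving up that invariance.

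Our analysis uses two classical ideas. The first is that a Bayes estimator with constant risk is minimax. Hodges and Lehmann \cite{HL} applied it to the binomial model, with a prior of width $n^{-1/4}$. Yano and Komaki \cite{YK} used sample-size-dependent priors to obtain asymptotically constant risk in prediction. The second is the connection between second-order minimax risk and elliptic operators, developed by Levit \cite{Levit80,Levit85} and Bickel \cite{Bickel}. Our second-order coefficient is the ground-state energy of a harmonic oscillator, as that theory suggests. To prove \eqref{eq:intro}, we need an expansion to every order, together with control of its dependence on the design.

There is also an analogy with quantum tomography. Measurements from weighted $2$-designs are optimal for linear reconstruction \cite{Scott}, overcomplete measurements can improve on minimal ones under optimal reconstruction \cite{Zhu}, and Fisher information bounds for projective designs have been studied recently \cite{YXZ}.

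\section{Main Results}\label{sec:main}

\subsection{Preliminary: Weighted designs and their moments}

Let $w$ be a probability distribution on the $k$-subsets of $[v]$. The sets in its support are its \textbf{blocks}. Let $w_*$ be the uniform distribution on all $k$-subsets, and put $\lambda_w(S)=\sum_{B\supseteq S}w(B)$.

\begin{definition}
The distribution $w$ is a \textbf{weighted $t$-design} if $\lambda_w(S)=\lambda_{w_*}(S)$ whenever $|S|\le t$. If $w\ne w_*$, its \textbf{strength} is the largest such $t$. Its \textbf{$m$-th defect} is
\begin{equation}
D_m(w):=\sum_{|S|=m}\bigl(\lambda_w(S)-\lambda_{w_*}(S)\bigr)^2.
\end{equation}
The mechanism of a weighted $2$-design $w$ is
\begin{equation}\label{eq:mech}
Q_w(B|x):=\frac{v\,w(B)}{ke^\epsilon+v-k}\times\begin{cases}e^\epsilon&(x\in B),\\1&(x\notin B).\end{cases}
\end{equation}
\end{definition}

The block design mechanisms of \cite{PNL} arise when $w(B)$ is proportional to the multiplicity of $B$ in a block design. In particular, $Q_{w_*}=Q_*$. A design of strength $t$ has $D_{t+1}(w)>0$.

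Let $V=\{h\in\mathbb R^v:\sum_xh_x=0\}$, and let $I$ be the identity on $V$. Define
\begin{equation}
d:=v-1,\qquad\gamma:=\frac{v(v-1)}{k(v-k)},\qquad f_B:=\sqrt\gamma\Bigl(\one_B-\frac kv\one\Bigr)\in V.
\end{equation}
Then $|f_B|^2=d$. Moreover, $w$ is a weighted $2$-design if and only if $\E_wf_B=0$ and $\E_wf_Bf_B^\top=I$. For such $w$, define a symmetric operator $H_w$ on $V$ by
\begin{equation}\label{eq:H}
\ip{h}{H_wh}:=d|h|^2-\bigl|\E_w[\ip{f_B}{h}f_Bf_B^\top]\bigr|^2.
\end{equation}

\begin{lemma}\label{lem:moments}
Let $w$ be a weighted $t$-design, $t\ge2$, with $b$ blocks.
\begin{enumerate}
\item We have $b\ge v$ and $H_w\succeq I$. If $b=v$, then $H_w=I$.
\item The tensor $\Gamma=\E_wf_B^{\otimes(t+1)}-\E_{w_*}f_B^{\otimes(t+1)}$ has zero trace over every pair of indices, and $|\Gamma|^2=(t+1)!\,\gamma^{t+1}D_{t+1}(w)$.
\item We have $H_{w_*}=\kappa_*^2I$ and $\tr H_w=d\kappa_*^2-6\gamma^3D_3(w)$, where
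\begin{equation}\label{eq:kstar}
\kappa_*:=\left(1+\frac{v^2(k-1)(v-k-1)}{(v-2)k(v-k)}\right)^{1/2}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
1) The constant $1$ and the coordinates of $f_B$ in an orthonormal basis of $V$ are $v$ orthonormal functions in $L^2(w)$. Hence $b\ge v$. Bessel's inequality, applied to each coordinate of $\ip{f_B}{h}f_B$, gives
\[
d|h|^2\ge|h|^2+\bigl|\E_w[\ip{f_B}{h}f_Bf_B^\top]\bigr|^2.
\]
If $b=v$, the functions form a basis and equality holds.

2) Polynomials of degree at most $t$ in $\one_B$ have the same mean under $w$ and $w_*$. Since $\one_B$ has entries in $\{0,1\}$, an entry of $\Gamma$ with a repeated index is zero. An entry whose indices form a $(t+1)$-set $S$ equals $\gamma^{(t+1)/2}(\lambda_w(S)-\lambda_{w_*}(S))$. Both claims follow.

3) By \eqref{eq:H}, $\tr H_w=d^2-|\E_wf_B^{\otimes3}|^2$. Apply part 2 with $t=2$. The average of $\Gamma$ over all permutations of $[v]$ is zero, so $\Gamma$ is orthogonal to the invariant tensor $\E_{w_*}f_B^{\otimes3}$. Thus $\tr H_w=\tr H_{w_*}-6\gamma^3D_3(w)$.

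The operator $H_{w_*}$ commutes with all permutations and is therefore scalar on $V$. For independent $B,B'\sim w_*$, the third central moment of the hypergeometric distribution gives
\[
|\E_{w_*}f_B^{\otimes3}|^2=\gamma^3\,\E\Bigl(|B\cap B'|-\frac{k^2}v\Bigr)^3=\frac{d^2(v-2k)^2}{(v-2)k(v-k)}.
\]
Substitution gives \eqref{eq:kstar}.
\end{IEEEproof}

We define the \textbf{second-order gain} of $w$ by
\begin{equation}
\kappa(w):=\frac1d\tr H_w^{1/2}.
\end{equation}
It does not depend on $\epsilon$. Lemma~\ref{lem:moments} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:krange}
1\le\kappa(w)^2\le\frac{\tr H_w}d=\kappa_*^2-\frac{6\gamma^3}dD_3(w).
\end{equation}
Since $H_w$ depends only on moments of order three, $\kappa(w)=\kappa_*$ holds exactly for the weighted $3$-designs.

\subsection{Minimax risk of block design mechanisms}

Our first theorem expands the minimax risk. Neither it nor the next theorem requires $k\in K^*_{v,\epsilon}$. Both are proved in Appendix~\ref{app:proofs}.

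\begin{theorem}\label{thm:exp}
For every weighted $2$-design $w$, there are constants $c_2,c_3,\dots$ such that, for every $J\ge1$,
\begin{equation}\label{eq:exp}
R_n(Q_w)=\frac Mn\Biggl(1-\frac{2\kappa(w)}{\sqrt n}+\sum_{j=2}^J\frac{c_j}{n^{j/2}}+O\bigl(n^{-(J+1)/2}\bigr)\Biggr).
\end{equation}
\end{theorem}

\begin{remark}
Shrink the canonical estimator toward the uniform distribution by the factor $\sqrt n/(1+\sqrt n)$, as in \cite{HL}. By \eqref{eq:canon}, the resulting risk is the constant $M/(1+\sqrt n)^2$ for every design. This corresponds to a gain of $1$. Theorem~\ref{thm:exp} and Lemma~\ref{lem:moments} show that no estimator achieves a larger gain with a symmetric design, whereas SS achieves $\kappa_*>1$.
\end{remark}

The following theorem is our main result. It identifies the first term at which the expansion of a design differs from that of SS.

\begin{theorem}\label{thm:gap}
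Let $w\ne w_*$ have strength $t\ge2$. Then
\begin{equation}\label{eq:gap}
\frac{R_n(Q_w)}{R_n(Q_*)}=1+\frac{c(w)}{n^{(t-1)/2}}+O(n^{-t/2}),
\end{equation}
where $c(w)>0$ is given by
\begin{equation}\label{eq:const}
c(w)=\begin{cases}
2\bigl(\kappa_*-\kappa(w)\bigr)&(t=2),\\[1ex]
\dfrac{(t-1)!\,(t+1)!\,\gamma^{t+1}}{(v-1)\,\kappa_*^{\,t-1}}\,D_{t+1}(w)&(t\ge3).
\end{cases}
\end{equation}
\end{theorem}

The exponent has a simple explanation. The hardest distributions lie at distance about $n^{-1/4}$ from the uniform distribution. At distance $\delta$, the Fisher information matrices of $Q_w$ and $Q_*$ differ by order $\delta^{t-1}$. Symmetry cancels the effects that are linear in this difference, leaving order $\delta^{2t-2}$.

\begin{example}
For independent $B,B'\sim w$, double counting gives
\[
D_m(w)=\E\binom{|B\cap B'|}{m}-\binom km^2\Big/\binom vm.
\]
Table~\ref{tab:ex} evaluates Theorem~\ref{thm:gap} for four designs. The first two are symmetric designs used in \cite{PNL}. The last has the optimal block size for $v=24$ and $\epsilon=\log2$. It uses $759$ outputs in place of $735471$, and it reproduces the first four terms of the risk of SS.
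\end{example}

\begin{table}[ht]
\centering
\caption{Excess minimax risk relative to SS (constants rounded)}\label{tab:ex}
\begin{tabular}{l|c|c|c|c|c}
Design&$v$&$k$&$b$&Strength&Leading term of $R_n(Q_w)/R_n(Q_*)-1$\\\hline\hline
Sylvester's Hadamard design&15&7&15&2&$5.48\,n^{-1/2}$\\
Quartic residue design&101&25&101&2&$17.9\,n^{-1/2}$\\
Affine hyperplanes of $\mathbb F_2^4$&16&8&30&3&$24.2\,n^{-1}$\\
Witt design $S(5,8,24)$&24&8&759&5&$297\,n^{-2}$
\end{tabular}
\end{table}

We next characterize higher-order optimality among all mechanisms. The case $j=1$ is a weighted form of the necessity results in \cite{CN,Gentle}, and we include its short proof.

\begin{theorem}\label{thm:char}
Suppose that $K^*_{v,\epsilon}=\{k\}$, and let $j\ge1$. An $\epsilon$-LDP mechanism is $j$-th order optimal if and only if it is $Q_w$ for a weighted $(j+1)$-design $w$ with block size $k$.
\end{theorem}

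\begin{IEEEproof}
By Theorem~\ref{thm:gap}, it suffices to show that $\liminf_n nR_n(Q)>M$ unless $Q=Q_w$ for a weighted $2$-design with block size $k$.

Put $w(y)=\frac1v\sum_xQ(y|x)$ and $u_y=Q(y|\cdot)/w(y)-\one\in V$. Under $P=\one/v+h$, the output $y$ has probability $w(y)(1+\ip{u_y}{h})$. We have $\E_wu_y=0$, and the Fisher information at $h=0$ is $A_0=\E_wu_yu_y^\top$. If $A_0$ is singular on $V$, then $P$ is not identifiable and $R_n(Q)$ is bounded away from zero. Otherwise, the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV} gives the first inequality in
\begin{equation}\label{eq:lam}
\liminf_{n\to\infty}nR_n(Q)\ge\tr A_0^{-1}\ge\frac{d^2}{\E_w|u_y|^2}.
\end{equation}
The second inequality is strict unless $A_0$ is scalar.

Each $u_y+\one$ lies in the polytope of vectors $g$ satisfying $\sum_xg_x=v$ and $g_x\le e^\epsilon g_{x'}$. A vertex of this polytope takes exactly two values, with ratio $e^\epsilon$. Indeed, at any other point, one coordinate can be perturbed in both directions and the vector rescaled. At a vertex with $i$ large entries, $|g-\one|^2=d^2/M_i$. Strict convexity now gives $|u_y|^2\le d^2/M$, with equality only if $u_y=\sqrt{d/M}\,f_B$ for a $k$-set $B$.

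Hence the left side of \eqref{eq:lam} exceeds $M$ unless all $u_y$ have this form and $A_0$ is scalar. In that case, $w$ is a weighted $2$-design and $Q=Q_w$.
\end{IEEEproof}

\subsection{Communication cost of higher-order optimality}

Theorem~\ref{thm:char} turns standard bounds for designs into communication bounds.

\begin{proposition}\label{prop:cost}
Suppose that $K^*_{v,\epsilon}=\{k\}$ and $1\le j<k$. The least communication cost $b_j$ of a $j$-th order optimal mechanism satisfies
\begin{equation}
\binom v{\lfloor(j+1)/2\rfloor}\le b_j\le\binom v{j+1}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
The lower bound is the Ray-Chaudhuri--Wilson inequality \cite{RW}, which holds with weights. Put $m=\lfloor(j+1)/2\rfloor$. The indicators of the events $B\supseteq S$, for $|S|=m$, are linearly independent functions on the $k$-sets because $m\le k\le v-m$ \cite{Gottlieb}. They have the same Gram matrix under $w_*$ and under a weighted $(j+1)$-design. They are therefore independent on the blocks of that design.

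For the upper bound we use Carath\'eodory's theorem, as in \cite{Wynn,Pan}. The $\binom v{j+1}$ linear equations $\lambda_w(S)=\lambda_{w_*}(S)$, $|S|=j+1$, have a nonnegative solution with at most that many nonzero entries. Summing these equations gives the equations for all smaller $S$, including the normalization $S=\emptyset$.
\end{IEEEproof}

For the second term of the risk, we can bound the gain at every communication cost. The proof is a third-moment argument for block intersections, in the tradition of the inequalities of Neumaier \cite{Neumaier} and Calderbank \cite{Calderbank}.

\begin{theorem}\label{thm:trade}
Every weighted $2$-design with $b$ blocks satisfies
\begin{equation}\label{eq:trade}
\kappa(w)^2\le1+\frac{v^2(k-1)(b-v)}{(v-k)(kb-v)}.
\end{equation}
Equality holds if and only if all blocks have the same weight and all pairs of distinct intersecting blocks have the same intersection size.
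\end{theorem}

\begin{IEEEproof}
Let $B,B'\sim w$ be independent. Put $\rho=\ip{f_B}{f_{B'}}/d$ and $\alpha=k/(v-k)$. Then
\[
\E\rho=0,\qquad\E\rho^2=\frac1d,\qquad\frac{\tr H_w}d=d-d^2\,\E\rho^3.
\]
Let $\nu$ be the probability measure with density $1+\rho/\alpha=v|B\cap B'|/k^2$ relative to $w\times w$. We have $\E_\nu\rho=1/(d\alpha)$ and $\E_\nu\rho^2=1/d+\E\rho^3/\alpha$. Consequently,
\begin{align}
\frac{\tr H_w}d&=d+d\alpha-\frac1\alpha-d^2\alpha\operatorname{Var}_\nu\rho\nonumber\\
&=1+\frac{v^2(k-1)}{k(v-k)}-d^2\alpha\operatorname{Var}_\nu\rho.\label{eq:varid}
\end{align}
Under $\nu$, the variable $1-\rho$ has mean $v(k-1)/(kd)$. It vanishes exactly when $B=B'$, which has probability
\[
\nu_0=\frac vk\sum_Bw(B)^2\ge\frac v{kb}.
\]
The Cauchy--Schwarz inequality gives $(\E_\nu(1-\rho))^2\le(1-\nu_0)\E_\nu(1-\rho)^2$. Thus
\begin{equation}\label{eq:varlb}
\operatorname{Var}_\nu\rho\ge\frac{\nu_0}{1-\nu_0}\Bigl(\frac{v(k-1)}{kd}\Bigr)^2\ge\frac v{kb-v}\Bigl(\frac{v(k-1)}{kd}\Bigr)^2.
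\end{equation}
Substituting this into \eqref{eq:varid} and using \eqref{eq:krange} proves \eqref{eq:trade}.

Both inequalities in \eqref{eq:varlb} are equalities exactly under the stated conditions. It remains to check that these conditions make $H_w$ scalar, so that $\kappa(w)^2=\tr H_w/d$. Under them, $\rho$ takes at most two values on pairs of distinct blocks. Hence $\rho^2=a_0+a_1\rho+a_2\one\{B=B'\}$ for some constants $a_0,a_1,a_2$, and
\[
\bigl|\E_w[\ip{f_B}{h}f_Bf_B^\top]\bigr|^2=d^2\,\E\bigl[\rho^2\ip{f_B}{h}\ip{f_{B'}}{h}\bigr]=d^2\Bigl(\frac{a_1}d+\frac{a_2}b\Bigr)|h|^2.
\]
By \eqref{eq:H}, $H_w$ is scalar.
\end{IEEEproof}

Setting $\kappa(w)=\kappa_*$ in \eqref{eq:trade} gives $b\ge v(v-1)/k$, the classical bound for $3$-designs. Since the optimal $k$ is about $v/(e^\epsilon+1)$, second-order optimality needs at least about $\log_2(e^\epsilon+1)$ more bits than a symmetric design. Also, if $v\to\infty$ and $b/v\to1$, then \eqref{eq:trade} and \eqref{eq:kstar} give $\kappa(w)/\kappa_*\to0$. Designs with nearly minimum communication thus lose almost all of the second-order gain.

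\begin{example}
Equality in \eqref{eq:trade} holds for all symmetric designs and all Steiner systems $S(2,k,v)$. It also holds for the affine hyperplanes of $\mathbb F_q^m$, $m\ge2$, for which
\[
v=q^m,\qquad b=\frac{q(v-1)}{q-1},\qquad\kappa=\sqrt{\frac{v-1}{q-1}}.
\]
This is the residual design of the projective design underlying projective geometry response \cite{PGR}, whose gain is $1$. Residual designs were used in \cite{PNL} to cover more input sizes. This example shows that they can also improve the second-order gain by an unbounded factor.
\end{example}

\section{Discussions}\label{sec:disc}

\subsection{Hadamard conjecture and second-order optimality}

The Hadamard conjecture asserts that, for every $v$ divisible by four, there is a $v\times v$ matrix with entries $\pm1$ and orthogonal rows. It was shown in \cite{PNL} to imply first-order optimality with $2v-2$ outputs at high privacy, for even $v$. For second-order optimality at the same cost, we obtain an equivalence.

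\begin{proposition}
Let $4\mid v$ and $0<\epsilon<\frac12\log\frac{v+2}{v-2}$. A second-order optimal mechanism has at least $2v-2$ outputs. One with exactly $2v-2$ outputs exists if and only if there is a Hadamard matrix of order $v$.
\end{proposition}

\begin{IEEEproof}
In this range, $K^*_{v,\epsilon}=\{v/2\}$ \cite{PNL} and $\kappa_*^2=v-1$. The right side of \eqref{eq:trade} increases strictly with $b$ and equals $v-1$ at $b=2v-2$. Theorems~\ref{thm:char} and~\ref{thm:trade} therefore give the lower bound.

If it is attained, equality holds throughout \eqref{eq:varlb}. Then $\nu_0=1/d$, and the only nonzero value of $1-\rho$ under $\nu$ is $\E_\nu(1-\rho)/(1-\nu_0)=1$. Two distinct blocks are thus either complementary or have orthogonal sign vectors $2\one_B-\one$. Choose $v-1$ blocks with no complementary pair. Their sign vectors and $\one$ are the rows of a Hadamard matrix.

Conversely, normalize a Hadamard matrix so that its first row is $\one$. Its other rows and their negatives define $2v-2$ blocks. With equal weights, $f_B$ has second moment $I$ and zero odd moments, as it does under $w_*$. These blocks form a $3$-design, and Theorem~\ref{thm:char} applies.
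\end{IEEEproof}

\subsection{Other losses and growing alphabets}

Our results concern the mean squared loss. Marginal equivalence holds for every decomposable loss, so the same question can be asked for the $\ell_u^u$ losses considered in \cite{PNL}. Our proof uses the posterior mean and a trace cancellation that are specific to $u=2$. The remainders are also not claimed to be uniform in $v$ or $\epsilon$. When $v$ grows with $n$, the priors used below may reach the boundary of the simplex, and a different analysis is needed.

\section{Conclusion}\label{sec:concl}

Marginally equivalent block design mechanisms can have different minimax risks. A design of strength $t$ agrees with SS in exactly the first $t-1$ terms, and we have computed the first difference. This gives a statistical characterization of weighted $t$-designs for every $t\ge2$ and quantifies the accuracy given up by reducing the number of outputs.

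\appendices
\section{Proofs}\label{app:proofs}

We prove Theorems~\ref{thm:exp} and~\ref{thm:gap}. We first express the risk of a Bayes estimator through a polynomial that is the same for all designs. We then show that making this risk locally constant determines the minimax risk. Both theorems follow by calculations with power series.

\subsection{Notation}

Fix a weighted $2$-design $w$. Put $s=d/M$ and $u_B=\sqrt s\,f_B$. By \eqref{eq:mech}, under $P=\one/v+h$ a report equals $B$ with probability $w(B)(1+\ip{u_B}{h})$. We estimate $h$ in place of $P$. The canonical estimator
\[
\bar h=\frac1{ns}\sum_{i=1}^nu_{Y_i}
\]
is unbiased. Since $|u_B|^2=sd$, it satisfies $n\E_h|\bar h-h|^2=M-|h|^2$ on the whole simplex.

The scores $a_i=u_{Y_i}/(1+\ip{u_{Y_i}}{h})$ are uniformly bounded, and their moments are
\begin{equation}\label{eq:Am}
A_m(h):=\E_ha_i^{\otimes m}=\sum_Bw(B)\,u_B^{\otimes m}(1+\ip{u_B}{h})^{1-m}.
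\end{equation}
Here $A_1=0$, and $A:=A_2$ is the Fisher information. With $T_h=\E_w[\ip{u_B}{h}u_Bu_B^\top]$, we have
\[
A=sI-T_h+\E_w[\ip{u_B}{h}^2u_Bu_B^\top]+O(|h|^3).
\]
The second and third terms have traces $0$ and $s^2d|h|^2$. Inverting the series gives
\begin{equation}\label{eq:trinv}
\tr A^{-1}=M-d|h|^2+s^{-3}|T_h|^2+O(|h|^3)=M-\ip{h}{H_wh}+O(|h|^3).
\end{equation}

Let $\tau=n^{-1/4}$ and $L=\log n$, and write $h=\tau z$. The notation $\tO(\tau^j)$ means a bound $C\tau^jL^C$, uniform over $|z|\le L^2$. Constants $c,C>0$ may change between occurrences, but do not depend on $n$ or $z$. For a symmetric tensor $T$, we write $T[\theta^j]$ for the contraction of $j$ indices with $\theta$.

A \textbf{potential} is a finite sum $\phi=\sum_{j\ge0}\tau^j\phi_j(z)$, where the $\phi_j$ are fixed polynomials on $V$ and $\phi_0(z)=\frac12\ip{z}{\Omega z}$ with $\Omega\succ0$. Its prior gives $z$ a density proportional to $e^{-\phi}$ on $|z|\le2L^2$. For large $n$, this prior is supported inside the simplex. Let $\hat h$ be its posterior mean, and set
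\[
\hat\theta=\sqrt n(\hat h-h),\qquad\bar\theta=\sqrt n(\bar h-h),\qquad G_m=\tau^{2m-4}A_m(\tau z),\qquad p_m=\tau^m\nabla^m\phi(z).
\]
We assign \textbf{grade} $0$ to the entries of $A$ and $A^{-1}$, grade $2m-4$ to those of $G_m$ for $m\ge3$, grade $m$ to those of $p_m$, and grade $4$ to $\tau^4$. Grades add in products.

\subsection{Risk of the Bayes estimator}

\begin{lemma}\label{lem:bayes}
For each $N\ge3$, there is a polynomial $\Phi$ in $\tau^4$ and the entries of $A$, $A^{-1}$, and finitely many $G_m$ $(m\ge3)$ and $p_m$ $(m\ge1)$, with the following properties.
\begin{enumerate}
\item It depends only on $N$ and $d$, is invariant under orthogonal changes of coordinates in $V$, and has the form
\begin{equation}\label{eq:Phi}
\Phi=\tr A^{-1}+|A^{-1}p_1|^2-2\tr(A^{-2}p_2)+\Phi_{\ge3},
\end{equation}
where every monomial of $\Phi_{\ge3}$ has grade at least $3$.
\item For every weighted $2$-design and every potential, uniformly over $|z|\le L^2$,
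\begin{align}
\E_h|\hat\theta|^2&=\Phi+\tO(\tau^N),\label{eq:bayesrisk}\\
\bigl(\E_h|\hat\theta-\bar\theta|^4\bigr)^{1/4}&\le C\tau(1+|z|).\label{eq:close}
\end{align}
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: The posterior.} Define
\[
U_1=\tau^2\sum_ia_i,\qquad U_2=\tau^4\sum_ia_i^{\otimes2}-A,\qquad U_m=\tau^{2m}\sum_ia_i^{\otimes m}\quad(m\ge3).
\]
Give these tensors grades $0$, $2$, and $2m-4$, respectively. For $m\ge3$, we always have $|U_m|\le C^m\tau^{2m-4}$. By Hoeffding's inequality, the event
\[
\mathcal E=\{|U_1|\le L,\ |U_2|\le\tau^2L\}
\]
fails with probability at most $Ce^{-cL^2}$. On $\mathcal E$, a fixed monomial of grade $j$ is $\tO(\tau^j)$.

The likelihood ratio of $h+\tau^2\theta$ to the true parameter $h$ is $\prod_i(1+\tau^2\ip{a_i}{\theta})$. Thus $\hat\theta$ is the mean of the density proportional to
\begin{equation}\label{eq:post}
\exp\Bigl(\ip{U_1}{\theta}-\tfrac12A[\theta^2]+W(\theta)\Bigr)
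\end{equation}
on $\Theta=\{\theta:|z+\tau\theta|\le2L^2\}$, where
\[
W(\theta)=\sum_{m\ge2}\frac{(-1)^{m-1}}mU_m[\theta^m]-\sum_{m\ge1}\frac1{m!}p_m[\theta^m].
\]
The first series converges because $\tau^2|\theta|\le3\tau L^2$ on $\Theta$. The second sum is $\phi(z+\tau\theta)-\phi(z)$.

\emph{Step 2: A polynomial approximation.} Work on $\mathcal E$. Since $|\nabla\phi|=\tO(1)$ on the support of the prior, throughout $\Theta$ we have
\[
|W(\theta)|\le\tau^2L|\theta|^2+C\tau^2|\theta|^3+\tO(\tau)|\theta|\le\tO(\tau)(|\theta|+|\theta|^2).
\]
For large $n$, the exponent in \eqref{eq:post} is therefore at most $2L|\theta|-s|\theta|^2/4$. The region $|\theta|>L^2$ contributes $O(e^{-cL^4})$ to the mass and first moment of \eqref{eq:post}. The same tail bound holds on $V$ when $e^W$ is replaced by a polynomial of fixed degree with $\tO(1)$ coefficients. The Gaussian integral obtained by setting $W=0$ is bounded below by a positive constant.

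Let $W_N$ retain the terms of $W$ with $m\le N+1$, and put $\Xi=\sum_{r<N}W_N^r/r!$. On the ball $|\theta|\le L^2$, which lies in $\Theta$, we have $e^W=\Xi+\tO(\tau^N)$. Let $\xi=A^{-1}U_1$, and let $\mathbb G$ denote integration in $\theta$ against $\mathcal N(\xi,A^{-1})$. Since $\mathbb G\Xi=1+\tO(\tau)$, we obtain
\begin{equation}\label{eq:Psi}
\hat\theta=\Psi+\tO(\tau^N),\qquad\Psi:=\mathbb G[\theta\,\Xi]\sum_{r<N}(1-\mathbb G\Xi)^r.
\end{equation}
Gaussian moments are polynomials in the mean and covariance. Hence $\Psi$ is a polynomial in $A^{-1}$, the $U_m$, and the $p_m$, depending only on $N$ and $d$.

The grade-one part of $W$ is $-\ip{p_1}{\theta}$. By itself, it shifts the Gaussian mean by exactly $-A^{-1}p_1$. For the grade-two part, use the Gaussian identity $\operatorname{Cov}(\theta,q(\theta))=A^{-1}\mathbb G\nabla q$. This gives
\begin{equation}\label{eq:Psilow}
\Psi=\xi-A^{-1}p_1-A^{-1}(p_2+U_2)\xi+A^{-1}\mathbb G\,U_3[\theta^2]+(\text{grade}\ge3).
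\end{equation}
Outside $\mathcal E$, both $\hat\theta$ and $\Psi$ are bounded by a fixed power of $n$. It follows that $\E_h|\hat\theta|^2=\E_h|\Psi|^2+\tO(\tau^N)$.

\emph{Step 3: Taking expectations.} We have $\E_hU_1=\E_hU_2=0$ and $\E_hU_m=G_m$ for $m\ge3$. For $r\ge2$, independence shows that the joint cumulant of $U_{m_1},\dots,U_{m_r}$ is $n\tau^{2\sum_i m_i}$ times that of $a_1^{\otimes m_1},\dots,a_1^{\otimes m_r}$. With indices placed in their original order, this cumulant is
\begin{equation}\label{eq:cum}
\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\;\tau^{4(|\mathcal P|-1)}\bigotimes_{S\in\mathcal P}G_{\sum_{i\in S}m_i}.
\end{equation}
Here $\mathcal P$ ranges over the partitions of $\{1,\dots,r\}$, $G_1=0$, and $G_2=A$. Expressing moments through cumulants now writes $\E_h|\Psi|^2$ as a polynomial $\Phi$ in the stated variables. The construction does not depend on $w$ or $\phi$, and commutes with orthogonal changes of coordinates. This proves \eqref{eq:bayesrisk}.

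Every term in \eqref{eq:cum} has grade $2\sum_im_i-4$. The grade of $U_m$ is at most $2m-2$, and $r\ge2$. Together with the formulas for $\E_hU_m$, this shows that taking expectations never lowers the grade. It also shows that every term in the expectation of a product $U_{m_1}\cdots U_{m_r}$ has grade congruent to $2\sum_im_i$ modulo $4$.

Now square \eqref{eq:Psilow}. The grade-two terms involving $U_2$ or $U_3$ have types $U_2U_1^2$, $U_3U_1$, and $U_3U_1^3$. Their expectations have grade at least two and divisible by four, so they belong to $\Phi_{\ge3}$. The remaining terms of grade at most two give \eqref{eq:Phi}, because $\E_h\xi=0$ and $\E_h\xi\xi^\top=A^{-1}$.

\emph{Step 4: Comparison with the canonical estimator.} By \eqref{eq:Psi}, \eqref{eq:Psilow}, and the bound outside $\mathcal E$,
\[
\bigl(\E_h|\hat\theta-\xi|^4\bigr)^{1/4}\le|A^{-1}p_1|+\tO(\tau^2)\le C\tau(1+|z|).
\]
Also, $\xi-\bar\theta=n^{-1/2}\sum_i(A^{-1}a_i-u_{Y_i}/s+h)$. The summands are independent, centered, and bounded by $C|h|$. Hence $(\E_h|\xi-\bar\theta|^4)^{1/4}\le C\tau|z|$, which proves \eqref{eq:close}.
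\end{IEEEproof}

Fix $N$ and the polynomial $\Phi$. Substitute into $\Phi$ the Taylor series of $A^{\pm1}(\tau z)$ and $G_m$, together with $p_m=\tau^m\nabla^m\phi$. The result is a formal power series $F(w,\phi)$ in $\tau$ whose coefficients are polynomials in $z$. For formal series, $O(\tau^j)$ means divisibility by $\tau^j$. A monomial of grade $j$ is $O(\tau^j)$ in this sense. By Taylor's theorem and \eqref{eq:bayesrisk}, the terms of $F(w,\phi)$ below order $\tau^N$ give $\E_h|\hat\theta|^2$ up to $\tO(\tau^N)$.

\subsection{From locally constant risk to minimax risk}

\begin{lemma}\label{lem:equalizer}
Suppose that $F(w,\phi)\equiv\mu(\tau)\pmod{\tau^N}$, where $\mu$ is a polynomial that does not depend on $z$. Then $nR_n(Q_w)=\mu(\tau)+\tO(\tau^N)$.
\end{lemma}

\begin{IEEEproof}
For $|z|\le L^2$, we have $\E_h|\hat\theta|^2=\mu(\tau)+\tO(\tau^N)$. Equations \eqref{eq:trinv} and \eqref{eq:Phi} show that $\mu(\tau)=M+O(\tau^2)$.

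On the support of the prior, $\phi=\phi_0+o(1)$. The prior probability of $|z|>L^2$ is therefore $O(e^{-cL^4})$. The minimax risk is at least the Bayes risk, which is attained by $\hat h$. This proves the lower bound.

For the upper bound, we pass gradually from $\hat h$ to the canonical estimator. Put
\[
g(z)=\min\{1,\tau^Ne^{|z|}\},\qquad\bar z=\bar h/\tau=z+\tau\bar\theta,\qquad\tilde h=g(\bar z)\bar h+(1-g(\bar z))\hat h.
\]
By convexity,
\begin{equation}\label{eq:patch}
n|\tilde h-h|^2\le|\hat\theta|^2+g(\bar z)\Lambda,\qquad\Lambda:=|\bar\theta|^2-|\hat\theta|^2.
\end{equation}
Hoeffding's inequality shows that $\bar\theta$ is sub-Gaussian, uniformly in $n$ and $P$.

First suppose that $|z|\le L^2$. The risk formulas for the two estimators give
\[
\E_h\Lambda=M-\tau^2|z|^2-\mu(\tau)+\tO(\tau^N)\le\tau^2(C-|z|^2).
\]
Since $\Lambda=\ip{\bar\theta-\hat\theta}{\bar\theta+\hat\theta}$, \eqref{eq:close} gives $(\E_h\Lambda^2)^{1/2}\le C\tau(1+|z|)$. The function $\log g$ is $1$-Lipschitz, so
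\[
\bigl(\E_h|g(\bar z)-g(z)|^2\bigr)^{1/2}\le g(z)\bigl(\E_h(e^{\tau|\bar\theta|}-1)^2\bigr)^{1/2}\le C\tau g(z).
\]
The Cauchy--Schwarz inequality now yields
\[
\E_h[g(\bar z)\Lambda]\le\tau^2g(z)\bigl(C+C|z|-|z|^2\bigr).
\]
The last factor is negative outside a fixed ball, and $g(z)=O(\tau^N)$ inside that ball. By \eqref{eq:patch}, $n\E_h|\tilde h-h|^2\le\mu(\tau)+\tO(\tau^N)$.

Next consider any point of the simplex with $|z|>L^2$. If $g(\bar z)<1$, then $|\bar z|<NL/4$, which forces $|\bar\theta|>1/\tau$ for large $n$. This event has probability $O(e^{-c/\tau^2})$. Both estimators are bounded, so
\[
n\E_h|\tilde h-h|^2\le M-\tau^2L^4+O(ne^{-c/\tau^2})\le\mu(\tau)
\]
for large $n$. This proves the upper bound.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:exp}}

Fix $N\ge3$. Take $\Omega=sH_w^{1/2}$, which is positive definite by Lemma~\ref{lem:moments}. By \eqref{eq:trinv} and \eqref{eq:Phi},
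\begin{align}
F(w,\phi_0)&=M+\tau^2\bigl(-\ip{z}{H_wz}+s^{-2}|\Omega z|^2-2s^{-2}\tr\Omega\bigr)+O(\tau^3)\nonumber\\
&=M\bigl(1-2\kappa(w)\tau^2\bigr)+O(\tau^3).\label{eq:start}
\end{align}
Let $\phi$ be any potential with this $\phi_0$. For a polynomial $\chi$ and $j\ge1$, adding $\tau^j\chi$ to $\phi$ changes $p_m$ by $\tau^{m+j}\nabla^m\chi$. Equation \eqref{eq:Phi} gives
\begin{equation}\label{eq:update}
F(w,\phi+\tau^j\chi)=F(w,\phi)+\tau^{j+2}\mathcal L\chi+O(\tau^{j+3}),
\end{equation}
where
\[
\mathcal L\chi:=\frac2{s^2}\bigl(\ip{\Omega z}{\nabla\chi}-\tr\nabla^2\chi\bigr).
\]

Let $Z\sim\mathcal N(0,\Omega^{-1})$, and let $\omega_1,\dots,\omega_d$ be the eigenvalues of $\Omega$. In an eigenbasis of $\Omega$, the product Hermite polynomial of multi-degree $(m_1,\dots,m_d)$ for the law of $Z$ is an eigenfunction of $\mathcal L$, with eigenvalue $2s^{-2}\sum_im_i\omega_i$. Thus, for every polynomial $q$, there is a unique polynomial $\chi$ such that
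\begin{equation}\label{eq:solve}
q+\mathcal L\chi=\E q(Z),\qquad\E\chi(Z)=0.
\end{equation}
The map $q\mapsto\chi$ is linear and commutes with the orthogonal maps preserving $\Omega$.

Starting from \eqref{eq:start}, choose $\phi_1,\dots,\phi_{N-3}$ successively by \eqref{eq:update} and \eqref{eq:solve}. The choice of $\phi_j$ makes the coefficient of $\tau^{j+2}$ constant and leaves the lower coefficients unchanged. We obtain $F(w,\phi)\equiv\mu(\tau)\pmod{\tau^N}$, with $\deg\mu<N$.

If $\phi$ is invariant under $(\tau,z)\mapsto(-\tau,-z)$, then so are all arguments of $\Phi$, and hence so is $F(w,\phi)$. This invariance holds for $\phi_0$, and each step preserves it because \eqref{eq:solve} preserves parity. A coefficient of an odd power of $\tau$ is consequently odd in $z$ and has Gaussian mean zero. Thus $\mu$ contains only even powers of $\tau$.

Lemma~\ref{lem:equalizer} with $N=2J+3$ now gives \eqref{eq:exp}. The coefficients do not depend on $N$, by uniqueness of asymptotic expansions. \hfill$\blacksquare$

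\subsection{Proof of Theorem~\ref{thm:gap}}

For $t=2$, the result follows from Theorem~\ref{thm:exp}, and \eqref{eq:krange} gives $c(w)>0$. Assume that $t\ge3$, and take $N=2t-1$.

Let $\phi_*$ and $\mu_*$ be constructed as above for $w_*$. Here $\Omega=s\kappa_*I$. The invariance of $\Phi$ and the uniqueness in \eqref{eq:solve} show that $\phi_*$ is invariant under permutations of $[v]$.

Let $\mathcal T$ be the vector space of real functions $\eta$ on the $k$-sets such that $\sum_B\eta(B)q(\one_B)=0$ for every polynomial $q$ of degree at most $t$. It is preserved by permutations and contains $w-w_*$. Formula \eqref{eq:Am} defines $F(w_*+\eta,\phi)$ as a formal series for every $\eta\in\mathcal T$, even if some weights are negative, because $A(0)=sI$ still holds.

\emph{Step 1: Only one nonlinear term survives.} Replace $(w_*,\phi_*)$ by $(w_*+\eta,\phi_*+\psi)$, where $\eta\in\mathcal T$ and $\psi$ is a polynomial in $(\tau,z)$ divisible by $\tau^{t-1}$. The increments $\delta A$ and $\delta G_m$ are linear in $\eta$, and $\delta p_m$ is linear in $\psi$. In \eqref{eq:Am} with $h=\tau z$, the coefficient of $\tau^j$ has degree $m+j$ in $u_B$. It is annihilated by $\eta$ if $m+j\le t$. Therefore
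\begin{equation}\label{eq:incr}
\delta A=O(\tau^{t-1}),\qquad\delta G_m=O(\tau^{t+m-3})\quad(m\ge3),\qquad\delta p_m=O(\tau^{t+m-1})\quad(m\ge1).
\end{equation}
More precisely, with $\Gamma=\sum_B\eta(B)f_B^{\otimes(t+1)}$,
\begin{equation}\label{eq:dA}
\delta A=(-\tau)^{t-1}s^{(t+1)/2}\,\Gamma[z^{t-1}]+O(\tau^t).
\end{equation}

Expand $\Phi$ in these increments, using the geometric series for $A^{-1}$. A product of two or more increments is $O(\tau^{2t-1})$ unless it consists of exactly two copies of $\delta A$. In that case it is still $O(\tau^{2t-1})$ after multiplication by any factor of positive grade. By \eqref{eq:Phi}, the only nonlinear contribution modulo $\tau^{2t-1}$ thus comes from $\tr A^{-1}$, and it equals $s^{-3}|\delta A|^2$. Hence
\begin{equation}\label{eq:split}
F(w_*+\eta,\phi_*+\psi)\equiv\mu_*(\tau)+\mathcal A\eta+\mathcal B\psi+\tau^{2t-2}q_\eta(z)\pmod{\tau^{2t-1}},
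\end{equation}
where
\[
q_\eta(z):=s^{t-2}\bigl|\Gamma[z^{t-1}]\bigr|^2.
\]
The maps $\mathcal A$ and $\mathcal B$ are the linearizations of $F$ at $(w_*,\phi_*)$ in its two arguments. They commute with permutations. As in \eqref{eq:update}, $\mathcal B(\tau^j\chi)=\tau^{j+2}\mathcal L\chi+O(\tau^{j+3})$.

\emph{Step 2: We have $\mathcal A\eta=O(\tau^{t+1})$.} First consider $\Phi-\tr A^{-1}$, whose monomials have grade at least two. By \eqref{eq:incr}, the contributions from $\delta A$ and from $\delta G_m$ with $m\ge4$ are $O(\tau^{t+1})$. The tensor $G_3$ has grade two and occurs only in $\Phi_{\ge3}$. Its increment, which is $O(\tau^t)$, is therefore multiplied by another factor of positive grade. This contribution is also $O(\tau^{t+1})$.

It remains to treat $-\tr(A_*^{-2}\delta A)$, where $A_*$ is the information matrix for $w_*$. With $T_z$ computed under $w_*$,
\[
A_*^{-2}=s^{-2}I+2s^{-3}\tau T_z+O(\tau^2).
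\]
The vector $\sum_{B'}w_*(B')\ip{u_B}{u_{B'}}^2u_{B'}\in V$ is fixed by all permutations preserving $B$. It is thus a multiple of $u_B$, with the same multiplier $\zeta$ for every $B$. Consequently, $\ip{u_B}{T_zu_B}=\zeta\ip{u_B}{z}$. Using also $|u_B|^2=sd$, we obtain
\[
\tr(A_*^{-2}\delta A)=\sum_B\eta(B)\,\frac{d/s+2\zeta s^{-3}\tau\ip{u_B}{z}}{1+\tau\ip{u_B}{z}}+O(\tau^{t+1}).
\]
The fraction is a power series in $\tau\ip{u_B}{z}$, and $\eta$ annihilates its terms of degree at most $t$. This proves the claim.

\emph{Step 3: Symmetry removes the linear term.} By Step 2, successive applications of \eqref{eq:solve} produce
\[
\psi_\eta=\sum_{j=t-1}^{2t-4}\tau^j\psi_{\eta,j}\qquad\text{with}\qquad\mathcal A\eta+\mathcal B\psi_\eta\equiv\sigma_\eta(\tau)\pmod{\tau^{2t-1}},
\]
where $\sigma_\eta$ has degree less than $2t-1$ and does not depend on $z$. Every step is linear in $\eta$ and commutes with permutations. Each coefficient of $\sigma_\eta$ is therefore a permutation-invariant linear functional of $\eta$.

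The average of $\eta$ over all permutations is constant on the $k$-sets and has sum zero, so it is zero. Hence $\sigma_\eta=0$. Since $\psi_\eta=O(\tau^{t-1})$, we may use it in \eqref{eq:split}. Taking $\eta=w-w_*$ gives
\[
F(w,\phi_*+\psi_\eta)\equiv\mu_*(\tau)+\tau^{2t-2}q_\eta(z)\pmod{\tau^{2t-1}}.
\]

\emph{Step 4: The constant.} Let $\chi$ solve \eqref{eq:solve} for $q=q_\eta$. As $2t-4\ge1$, \eqref{eq:update} gives
\[
F(w,\phi_*+\psi_\eta+\tau^{2t-4}\chi)\equiv\mu_*(\tau)+\tau^{2t-2}\,\E q_\eta(Z)\pmod{\tau^{2t-1}},
\]
where $Z\sim\mathcal N(0,(s\kappa_*)^{-1}I)$. Applying Lemma~\ref{lem:equalizer} to both designs yields
\begin{equation}\label{eq:diff}
nR_n(Q_w)-nR_n(Q_*)=\tau^{2t-2}\,\E q_\eta(Z)+\tO(\tau^{2t-1}).
\end{equation}

We evaluate $\E|\Gamma[Z^{t-1}]|^2$ by Wick's formula. A pairing of two indices within the same copy of $\Gamma$ contributes zero, because $\Gamma$ is traceless by Lemma~\ref{lem:moments}. Each of the remaining $(t-1)!$ pairings contributes $(s\kappa_*)^{-(t-1)}|\Gamma|^2$. The formula for $|\Gamma|^2$ in the same lemma and the identity $1/s=M/(v-1)$ give
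\[
\E q_\eta(Z)=\frac{(t-1)!}{s\,\kappa_*^{\,t-1}}\,(t+1)!\,\gamma^{t+1}D_{t+1}(w)=Mc(w).
\]
This is positive because $w$ has strength exactly $t$. By Theorem~\ref{thm:exp}, the left side of \eqref{eq:diff} has an expansion in even powers of $\tau$, so the remainder in \eqref{eq:diff} is $O(\tau^{2t})$. Dividing by $nR_n(Q_*)=M+O(\tau^2)$ proves \eqref{eq:gap}. \hfill$\blacksquare$

\end{document}
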